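\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\Bn}{\mathcal{B}_{n}}
\newcommand{\sbar}{\overline{\sigma}}

\begin{document}

\title{\textbf{A short proof of the Brownian bridge limit for testing change in mean under heteroskedasticity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}

We give a short proof of the theorem of Boutahar (2011) that the Lagrange
Multiplier statistic for a change in the mean of heteroskedastic Gaussian
observations converges, under the null, to the supremum of the absolute value
of a Brownian bridge. For each sample size we write the whole statistic,
variance estimator included, as a function of one Brownian path. Continuity of
the path gives the limit of the numerator, and one variance computation gives
the limit of the denominator. No functional central limit theorem, tightness
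criterion, martingale or stopping time is used, and the variances need not be
bounded. We also obtain consistency against abrupt and smooth changes from a
single moment argument.

\textit{AMS classification codes:} 62G10, 62G20, 60J65, 62M10

\section{Introduction}

Tests for a shift at an unknown date in the mean of normal observations were
studied by Sen and Srivastava (1975), Hawkins (1977) and Worsley (1979), among
many others. Gombay (2008) built tests for autoregressive models from the
score vector. Boutahar (2011) applied this Lagrange Multiplier approach to
observations with unequal variances, and Boutahar (2012) treated the
multivariate case. The univariate model is
\begin{equation}
y_{t}=\mu_{t}+\sigma_{t}\varepsilon_{t},\qquad 1\leq t\leq n,  \label{model}
\end{equation}
where the $\varepsilon_{t}$ are independent $N(0,1)$ variables and
$(\sigma_{t})_{t\geq1}$ is an unknown deterministic sequence. The null
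hypothesis $H_{0}$ is that all the $\mu_{t}$ have a common value $\mu$. It is
rejected for large values of
\begin{equation}
\Bn=\frac{1}{\sqrt{n}\,\widehat{\sigma}}\sup_{\tau\in[0,1]}
\Bigl|\sum_{t=1}^{[n\tau]}(y_{t}-\widehat{\mu})\Bigr|,  \label{stat}
\end{equation}
where $\widehat{\mu}=n^{-1}\sum_{t=1}^{n}y_{t}$,
$\widehat{\sigma}^{2}=n^{-1}\sum_{t=1}^{n}(y_{t}-\widehat{\mu})^{2}$, and
$[\cdot]$ is the integer part.

The main theorem of Boutahar (2011) says that $\Bn$ has the same null limit as
in the homoskedastic case, provided the average variance converges. His proof
establishes a functional central limit theorem in the Skorohod space, through
finite-dimensional distributions and a tightness criterion of Billingsley
(1968). It then applies the continuous mapping theorem, and treats
$\widehat{\sigma}$ by two applications of the strong law for martingales.

The other approaches known to us also pass through an invariance principle.
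One can quote that of Prokhorov (1956) for independent summands, or that of
McLeish (1977) for mixingales, which moves the work into the quoted theorem.
One can also prove it by the embedding of Skorokhod (1965), as in Breiman
(1968, Chapter 13); this requires constructing stopping times and proving a
law of large numbers for them. For dependent errors, Zhao and Li (2013) start
from a strong invariance principle, and G\'{o}recki et al.\ (2016) from a
functional central limit theorem; both restrict the total variation of
$(\sigma_{t})$. Heinrichs and Mies (2026) assume that the partial sums are
approximated by a Brownian motion run on the clock of their variance.

In this paper we work with the statistic directly. We cut $[0,1]$ into $n$
intervals with lengths proportional to $\sigma_{1}^{2},\dots,\sigma_{n}^{2}$,
and replace the data by the increments of one Brownian motion over these
intervals. The law of $\Bn$ is unchanged, and the new statistic converges in
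probability. A single deterministic quantity, the distance $\delta_{n}$
between the variance clock and its limit, controls both its numerator and its
denominator. About Brownian motion we use only its definition: continuous
paths and independent Gaussian increments.

The ingredients are classical, and we claim only their arrangement. Reading
partial sums off a Brownian path and then using uniform continuity is
Skorokhod's idea; it is well known that for Gaussian sums the times can be
taken deterministic. The estimate for the denominator is the usual mean square
computation of the quadratic variation of Brownian motion, which goes back to
L\'{e}vy (1940). The passage from pointwise to uniform convergence of monotone
functions is the argument of P\'{o}lya (1920). All three are carried out in
full below.

\section{The limit of $\Bn$ under the null}

Put $v_{0}=0$ and $v_{k}=\sigma_{1}^{2}+\dots+\sigma_{k}^{2}$. Throughout, $W$
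is a standard Brownian motion on $[0,1]$, and $B(\tau)=W(\tau)-\tau W(1)$ is
the associated Brownian bridge.

\medskip
\textbf{Theorem 1}. \textit{Let $(y_{t})$ follow (\ref{model}), and suppose
that
\begin{equation}
v_{n}/n\rightarrow\sbar^{2}\in(0,\infty)\quad\text{as }n\rightarrow\infty.
\label{sig}
\end{equation}
If $H_{0}$ holds, then $\Bn$ converges in distribution to
$\sup_{\tau\in[0,1]}|B(\tau)|$.}

\medskip
\textbf{Remark 1.} This is Theorem 1 of Boutahar (2011) without the assumption
that $(\sigma_{t})$ is bounded. The positivity of $\sbar$ is implicit there,
since the proof divides by it, and it cannot be dropped: if $\sigma_{1}=1$ and
$\sigma_{t}=0$ for $t\geq2$, then $\Bn=\sqrt{1-1/n}$ almost surely.

\medskip
\textbf{Remark 2.} Theorem 1 concerns one sequence $(\sigma_{t})$. Suppose
instead that the $\sigma_{t}$ depend on $n$, and that for some continuous
function $g$
\begin{equation}
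g_{n}(\tau):=v_{[n\tau]}/v_{n}\rightarrow g(\tau)\quad\text{for every }
\tau\in[0,1].  \label{clock}
\end{equation}
Then our proof shows, with no change, that the null limit of $\Bn$ is
\begin{equation}
S_{g}=\sup_{\tau\in[0,1]}|W(g(\tau))-\tau W(1)|.  \label{Sg}
\end{equation}
Up to scale, the process in (\ref{Sg}) is that of G\'{o}recki et al.\ (2016,
Corollary 2.1).

The distinction matters, because a remark in Boutahar (2011) applies the
theorem to variances that break at a fixed fraction of the sample, and there
the Brownian bridge limit can fail. In his Series 2, $\sigma_{t}=1/2$ for
$t\leq[2n/3]$ and $\sigma_{t}=3/2$ afterwards. Then $g(2/3)=2/11$, and
$W(2/11)-\frac{2}{3}W(1)$ has variance $38/99$. Hence
$P(S_{g}>z)\geq\exp\{-(99/76+o(1))z^{2}\}$ as $z\rightarrow\infty$. On the
other hand, Kolmogorov's formula (see Billingsley (1968)) gives
\begin{equation*}
P\Bigl(\sup_{\tau}|B(\tau)|>z\Bigr)
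=2\sum_{k\geq1}(-1)^{k-1}e^{-2k^{2}z^{2}}\leq2e^{-2z^{2}},\qquad z>0.
\end{equation*}
Since $99/76<2$, the two laws differ.

\medskip
We prove Theorem 1 in part A1 of the Appendix.

\section{Consistency of the test}

The two consistency theorems of Boutahar (2011) also hold without boundedness
of $(\sigma_{t})$. In both, $\mu_{(1)}$ and $\mu_{(2)}$ are distinct real
numbers.

\subsection{Consistency against an abrupt change}

\textbf{Theorem 2}. \textit{Let (\ref{model}) and (\ref{sig}) hold. Fix
$\tau_{1}\in(0,1)$, and let $\mu_{t}=\mu_{(1)}$ for $t\leq[n\tau_{1}]$ and
$\mu_{t}=\mu_{(2)}$ for $t>[n\tau_{1}]$. Then $\Bn\rightarrow+\infty$ in
probability.}

\subsection{Consistency against a smooth change}

\textbf{Theorem 3}. \textit{Let (\ref{model}) and (\ref{sig}) hold. Fix a
continuous nonconstant function $F$ on $[0,1]$, and let
$\mu_{t}=\mu_{(1)}+(\mu_{(2)}-\mu_{(1)})F(t/n)$. Then
$\Bn\rightarrow+\infty$ in probability.}

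\medskip
Theorem 3 covers the logistic and exponential transitions. Part A2 of the
Appendix proves the two theorems together, without using Theorem 1.

\section*{Appendix. Proofs}

We take $n\geq2$ large enough that $v_{n}>0$. Then some $y_{t}$ has a density
and is independent of the other observations, so $\widehat{\sigma}>0$ almost
surely. We begin with an identity for fixed $n$.

\medskip
\textbf{Theorem A1}. \textit{Let $x_{t}=W(v_{t}/v_{n})-W(v_{t-1}/v_{n})$ for
$1\leq t\leq n$, let $g_{n}(\tau)=v_{[n\tau]}/v_{n}$, and put
\begin{equation*}
N_{n}=\sup_{\tau\in[0,1]}\Bigl|W(g_{n}(\tau))-\frac{[n\tau]}{n}W(1)\Bigr|,
\qquad Q_{n}=\sum_{t=1}^{n}x_{t}^{2}.
\end{equation*}
Under $H_{0}$, the statistic $\Bn$ has the same law as}
\begin{equation}
\frac{N_{n}}{\sqrt{Q_{n}-W(1)^{2}/n}}.  \label{ratio}
\end{equation}

\textbf{Proof}. The statistic (\ref{stat}) does not change when each $y_{t}$
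is replaced by $(y_{t}-\mu)/\sqrt{v_{n}}$. These variables are independent
with laws $N(0,\sigma_{t}^{2}/v_{n})$, and so are the $x_{t}$. We may
therefore evaluate (\ref{stat}) at the $x_{t}$. Their partial sums telescope
to $\sum_{t\leq[n\tau]}x_{t}=W(g_{n}(\tau))$. In particular their average is
$W(1)/n$, so their centred sum of squares is $Q_{n}-W(1)^{2}/n$.
\hfill$\square$

\bigskip
\textbf{A1. Proof of Theorem 1}

By (\ref{sig}), $v_{[n\tau]}/n\rightarrow\tau\sbar^{2}$ for each $\tau$. Thus
(\ref{clock}) holds with $g(\tau)=\tau$, for which
$S_{g}=\sup_{\tau}|B(\tau)|$. From here on we use only (\ref{clock}) and the
continuity of $g$.

\textit{The clock.} Since $g_{n}$ and $g$ are nondecreasing, for every integer
$r\geq1$
\begin{equation*}
\delta_{n}:=\sup_{[0,1]}|g_{n}-g|
\leq\max_{0\leq j\leq r}\bigl|g_{n}(\tfrac{j}{r})-g(\tfrac{j}{r})\bigr|
+\max_{1\leq j\leq r}\bigl(g(\tfrac{j}{r})-g(\tfrac{j-1}{r})\bigr).
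\end{equation*}
Letting $n\rightarrow\infty$ and then $r\rightarrow\infty$ gives
$\delta_{n}\rightarrow0$.

\textit{The numerator.} Each path of $W$ is uniformly continuous on $[0,1]$,
so
\begin{equation*}
|N_{n}-S_{g}|\leq\sup_{|s-u|\leq\delta_{n}}|W(s)-W(u)|+\frac{|W(1)|}{n}
\rightarrow0.
\end{equation*}

\textit{The denominator.} The numbers $a_{t}=\sigma_{t}^{2}/v_{n}$ sum to $1$.
They are the jumps of $g_{n}$, which stays within $\delta_{n}$ of a continuous
function, so $a_{t}\leq2\delta_{n}$. The $x_{t}^{2}$ are independent with mean
$a_{t}$ and variance $2a_{t}^{2}$. Hence
\begin{equation*}
E(Q_{n}-1)^{2}=2\sum_{t=1}^{n}a_{t}^{2}\leq4\delta_{n}\rightarrow0,
\end{equation*}
and $Q_{n}-W(1)^{2}/n\rightarrow1$ in probability.

Therefore the ratio (\ref{ratio}) converges to $S_{g}$ in probability. By
Theorem A1, $\Bn$ converges to $S_{g}$ in distribution. \hfill$\square$

\bigskip
\textbf{A2. Proof of Theorems 2 and 3}

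In both cases $\mu_{t}=m(t/n)$, where $m$ is bounded, has at most one
discontinuity, and is not constant on its set of continuity points in $(0,1)$.
At these points the function
\begin{equation*}
T(\tau)=\int_{0}^{\tau}m(x)\,dx-\tau\int_{0}^{1}m(x)\,dx
\end{equation*}
has derivative $m(\tau)-\int_{0}^{1}m$. So, as in Boutahar (2011), we can fix
$\tau$ with $c=T(\tau)\neq0$.

Let $A_{n}=n^{-1}\sum_{t\leq[n\tau]}(y_{t}-\widehat{\mu})$. Convergence of
Riemann sums gives $EA_{n}\rightarrow c$. Each $y_{t}$ enters $A_{n}$ with a
coefficient of modulus at most $1/n$, so
$\mathrm{var}(A_{n})\leq v_{n}/n^{2}\rightarrow0$. Also
$E\widehat{\sigma}^{2}\leq n^{-1}\sum_{t}Ey_{t}^{2}\leq\sup m^{2}+v_{n}/n\leq C$
for some constant $C$. Since $\Bn\geq\sqrt{n}\,|A_{n}|/\widehat{\sigma}$, the
inequalities of Markov and Chebyshev give, for every $z>0$,
\begin{equation*}
P(\Bn\leq z)\leq P\bigl(|A_{n}|<|c|/2\bigr)+\frac{4Cz^{2}}{nc^{2}}
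\rightarrow0. \tag*{$\square$}
\end{equation*}

\end{document}
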